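\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dA}{\mathrm{d}_A}
\newcommand{\qAB}{\mathrm{q}_{A,B}}
\newcommand{\TP}{(\mathcal{TP})_{x_0}}
\newcommand{\Hyp}{(\mathbf{H})_{x_0}}

\begin{document}

\title{A short proof of the switching theorem for time optimal controls
of linear ODEs with a ball constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system $x'=Ax+Bu$ with constant real matrices is to be steered from a
nonzero state to the origin in least time, by controls with values in the
Euclidean unit ball. Assume that the origin can be reached. Qin, Wang and Yu
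bounded the number of switching points of the optimal control on short
intervals, and showed that every switch reverses the control. We give a short,
self-contained proof of their theorem, including the existence and uniqueness
of the optimal control. One maximization in $\R^{n+1}$ produces this control as
the sign of a polynomial times an analytic unit vector, and Rolle's theorem
counts the sign changes. Their other two main theorems follow in a few lines.
An example shows that the controllability index cannot be used in their bound.
\end{abstract}

\noindent\textbf{Keywords.} Time optimal control, switching points, Rolle's theorem

\vskip 5pt
\noindent\textbf{AMS Subject Classifications.} 49J15, 93C15

\section{Introduction}

\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the
Euclidean inner product and norm, $B_1(0)$ for the closed unit ball of $\R^m$,
$\sharp E$ for the cardinality of a set $E$, and $|I|$ for the length of an
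interval $I$. Put $\R^+\triangleq(0,+\infty)$ and $D\triangleq d/dt$. The class
$\mathcal{PC}$ consists of the piecewise continuous maps $\R^+\to B_1(0)$ that
are left continuous and have finitely many discontinuities. The spectrum of a
matrix $A$ is $\sigma(A)$.

\vskip 5pt
\noindent\textbf{Control problem.} Let $A\in\R^{n\times n}$,
$B\in\R^{n\times m}\setminus\{0\}$ and $x_0\in\R^n\setminus\{0\}$. Denote by
$x(\cdot;x_0,u)$ the solution of $x'=Ax+Bu$, $x(0)=x_0$. The problem is
\[
\TP:\quad T^*_{x_0}\triangleq\inf\{\tau>0:\ x(\tau;x_0,u)=0
\text{ for some }u\in\mathcal{PC}\}.
\]
A control $u\in\mathcal{PC}$ is \emph{optimal} if $x(T^*_{x_0};x_0,u)=0$ and $u$
vanishes on $(T^*_{x_0},+\infty)$.

\vskip 5pt
\noindent\textbf{Assumption.} Our only hypothesis is that of \cite{QWY}:
\begin{itemize}
\item[$\Hyp$] \emph{There are $\tau>0$ and $u\in\mathcal{PC}$ with $x(\tau;x_0,u)=0$.}
\end{itemize}
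In particular, $(A,B)$ need not be controllable. Under $\Hyp$ there is exactly
one optimal control $u^*_{x_0}$, and it has norm one on $(0,T^*_{x_0}]$. We prove
this in Proposition \ref{prop}.

\vskip 5pt
\noindent\textbf{Motivations.} The objects of interest are the following.

\begin{definition}
The set $\mathbb{S}_{x_0}$ of switching points is the set of discontinuities of
$u^*_{x_0}$ in $(0,T^*_{x_0})$. The set of switching directions is
$\mathbb{D}_{x_0}\triangleq\{\lim_{t\to\hat t^-}u^*_{x_0}(t):\hat t\in\mathbb{S}_{x_0}\}$.
\end{definition}

Classical bounds on the number of switching points concern a rectangular
constraint with real spectrum \cite[Chapter III, Theorem 10]{Pontryagin}, or a
single input on short intervals \cite[Theorem 15.5]{AS}. For the growth of this
number over long horizons, see \cite{DOM}. Qin, Wang and Yu \cite{QWY} treated
the ball constraint for an arbitrary pair $(A,B)$. Their proof, the only one we
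know of, has two long components.
\begin{enumerate}
\item[($\mathbf{a}_1$)] To represent $u^*_{x_0}$, they pass to $L^\infty$
controls, quote an existence theorem and the maximum principle for controllable
pairs, and use the Kalman decomposition for general pairs. They return to
$\mathcal{PC}$ through a minimal norm problem, using weak-star compactness,
separation and Lebesgue points \cite[Section 5]{QWY}.
\item[($\mathbf{a}_2$)] To count switching points, they quote a theorem of Qin
and Wang on the rank of $(e^{t_1A}B,\dots,e^{t_qA}B)$ \cite[Theorem 2.2]{QW}.
Behind it lie a splitting of a differential operator into first order factors
with variable coefficients, a count of zeros, and a transfer from zeros to ranks
through a companion system. (See Lemmas 2.6 and 2.7 and the proof of Theorem 2.1
in the arXiv text of \cite{QW}.)
\end{enumerate}
The later extension to coupled heat equations \cite{QWY2} also relies on the
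Kalman decomposition and the rank theorem. Our purpose is to replace both
components by short direct arguments.

\vskip 5pt
\noindent\textbf{Main results.} For $b\in\R^n$ let
$\mathcal{V}_A(b)\triangleq\operatorname{span}\{b,Ab,\dots,A^{n-1}b\}$. With the
convention $\pi/0=+\infty$, put
\[
\dA\triangleq\min_{\lambda\in\sigma(A)}\frac{\pi}{|\operatorname{Im}\lambda|},
\qquad
\qAB\triangleq\max\{\dim\mathcal{V}_A(b):\ b\text{ is a column of }B\}.
\]
The main theorem is \cite[Theorem 1.3]{QWY}.

\begin{theorem}\label{thm-main}
Under $\Hyp$, the following hold.
\begin{description}
\item[$(i)$] Every open interval $I\subset(0,T^*_{x_0})$ with $|I|\le\dA$
satisfies $\sharp[\mathbb{S}_{x_0}\cap I]\le\qAB-1$.
\item[$(ii)$] At every $\hat t\in\mathbb{S}_{x_0}$,
$\ \lim_{t\to\hat t^-}u^*_{x_0}(t)+\lim_{t\to\hat t^+}u^*_{x_0}(t)=0$.
\end{description}
\end{theorem}

We comment on the proof and on the origin of its ingredients.
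\begin{enumerate}
\item[($\mathbf{b}_1$)] We construct the optimal control instead of deriving
necessary conditions for it. Each adjoint vector gives a lower bound for
$T^*_{x_0}$. We choose the best bound, and the vanishing of a derivative says
that an explicit control in $\mathcal{PC}$ attains it. This replaces all of
($\mathbf{a}_1$). Expressing the optimal time as a maximum over adjoint vectors
is an idea of Neustadt \cite{Neustadt}. Reading off a control from the Euler
equation of a dual functional is familiar in controllability theory; see, for
instance, \cite{FPZ}.
\item[($\mathbf{b}_2$)] For $(i)$ it is enough to look at one nonzero scalar
component of the switching function. The passage from zeros to ranks in
\cite{QW}, and back from ranks to zeros in \cite{QWY}, then disappears. What
remains of ($\mathbf{a}_2$) is the scalar Lemma \ref{lem}. That lemma is known
(see \cite[Proposition 4.2]{BCM} and \cite{QW}), and the use of Rolle's theorem
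for such statements goes back to P\'olya \cite{Polya}. We prove it in full with
one Wronskian, which treats real and complex roots alike.
\item[($\mathbf{b}_3$)] As in \cite{QWY}, the reason for $(ii)$ is that the zeros
of an analytic function have finite order. We divide out all the zeros at once.
This gives a formula, \eqref{control} below, in which $(ii)$ is visible.
\end{enumerate}
Thus the ingredients are classical, and our contribution is the shorter route
through them. No result of control theory is quoted in the proofs.

The same formula yields the other two main results of \cite{QWY}, namely
Theorems 1.4 and 1.5 there.

\begin{theorem}\label{thm-dyn}
Under $\Hyp$, exactly one of the following describes $u^*_{x_0}$ on $(0,T^*_{x_0})$:
\begin{description}
\item[$(\mathbf{A}_1)$] it is constant;
\item[$(\mathbf{A}_2)$] it is continuous, and constant on no open subinterval;
\item[$(\mathbf{A}_3)$] it is a step function with exactly two values, which are opposite;
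\item[$(\mathbf{A}_4)$] it has a switching point, and is constant on no open subinterval.
\end{description}
\end{theorem}

Let $\mathcal{R}_j$ be the column space of $(B,AB,\dots,A^jB)$, and let
$\mathcal{H}_j\triangleq\mathcal{R}_j\cap\mathcal{R}_{j-1}^\perp$ for $j\ge1$.

\begin{theorem}\label{thm-dir}
Assume $\Hyp$. If $n=1$, then $\mathbb{S}_{x_0}=\emptyset$. If $n\ge2$, then
\[
\mathbb{D}_{x_0}\subset\partial B_1(0)\cap
\bigcup_{1\le j\le n/2}B^\top(A^\top)^{2j-1}\mathcal{H}_{2j-1}.
\]
\end{theorem}

\noindent\textbf{Plan of the paper.} The three theorems are proved in Section
\ref{sec-proofs}; Subsection \ref{sub-main} contains everything needed for
Theorem \ref{thm-main}. The example in Section \ref{sec-example} answers a
question from \cite{QWY} in the negative.

\section{Proofs of main results}\label{sec-proofs}

\subsection{Proof of Theorem \ref{thm-main}}\label{sub-main}

We begin with the count of zeros.

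\begin{lemma}\label{lem}
Let $I$ be a bounded open interval, and let $p$ be a monic real polynomial of
degree $k$ whose roots $\lambda$ satisfy $|I|\,|\operatorname{Im}\lambda|\le\pi$.
If a real solution $f$ of $p(D)f=0$ has at least $k$ distinct zeros in $I$, then
$f\equiv0$ on $I$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ the equation reads $f=0$, and for $k=1$ its
solutions are $ce^{\lambda t}$. For $k\ge2$, write $p=p_1r$ with a real quadratic
$r(s)=s^2+\alpha s+\beta$. Let $\lambda$ be a root of $r$ and $t_0$ the midpoint
of $I$. The function $g(t)\triangleq\operatorname{Re}e^{\lambda(t-t_0)}$ solves
$r(D)g=0$, and it is positive on $I$ because
$|(t-t_0)\operatorname{Im}\lambda|<\pi/2$ there. The weighted Wronskian
$W\triangleq e^{\alpha t}(gf'-g'f)$ satisfies
\[
W=e^{\alpha t}g^2\,(f/g)',\qquad W'=e^{\alpha t}g\;r(D)f .
\]
By Rolle's theorem, $W$ has at least $k-1\ge1$ zeros in $I$, and $r(D)f$ has at
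least $k-2$. The induction hypothesis for $p_1$ gives $r(D)f\equiv0$. So $W$ is
constant, hence zero. Then $f/g$ is constant, hence zero.
\end{proof}

Next we describe the candidates for the optimal control. For $z\in\R^n$ let
\[
\varphi_z(t)\triangleq B^\top e^{-tA^\top}z,\qquad t\in\R .
\]
Suppose that $\varphi_z\not\equiv0$ and $T>0$. Being analytic, $\varphi_z$ has
finitely many zeros in $[0,T]$, each of finite order. Dividing them out, we get
$\varphi_z=P\psi$, where $P$ is a real scalar polynomial and $\psi:\R\to\R^m$ is
analytic with no zero in $[0,T]$. Define
\begin{equation}\label{control}
u_{T,z}(t)\triangleq\Big(\lim_{s\to t^-}\operatorname{sgn}P(s)\Big)
\frac{\psi(t)}{\|\psi(t)\|}\quad(0<t\le T),\qquad
u_{T,z}(t)\triangleq0\quad(t>T).
\end{equation}
Then $u_{T,z}\in\mathcal{PC}$, and $u_{T,z}=\varphi_z/\|\varphi_z\|$ at all but
finitely many points of $(0,T]$.

\begin{proposition}\label{prop}
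Assume $\Hyp$. There are $T>0$ and $z\in\R^n$ with $\varphi_z\not\equiv0$ such
that $T^*_{x_0}=T$ and $u_{T,z}$ is the unique optimal control of $\TP$.
\end{proposition}

\begin{proof}
Let $V\triangleq\operatorname{span}\{e^{-tA}Bv:t\in\R,\ v\in\R^m\}$, and consider
the continuous function
\[
J(t,w)\triangleq\langle x_0,w\rangle+\int_0^t\|\varphi_w(s)\|\,ds,
\qquad t\ge0,\ w\in\R^n .
\]
Note that $\varphi_w\equiv0$ exactly when $w\perp V$. For every other $w$, in
particular for $w\in V\setminus\{0\}$, the function $J(\cdot,w)$ is strictly
increasing. By variation of constants, $x(\tau;x_0,u)=0$ is equivalent to
\begin{equation}\label{steer}
x_0+\int_0^\tau e^{-sA}Bu(s)\,ds=0 .
\end{equation}
Hence $x_0\in V$ by $\Hyp$. Moreover, whenever $u\in\mathcal{PC}$ satisfies
\eqref{steer},
\begin{equation}\label{gap}
J(\tau,w)=\int_0^\tau\big(\|\varphi_w\|-\langle u,\varphi_w\rangle\big)\,ds\ge0
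\qquad\text{for all }w\in\R^n .
\end{equation}

\noindent\emph{Step 1. Choice of $T$ and $z$.} Consider the closed set
\[
K\triangleq\{(t,w):\ t\ge0,\ w\in V,\ \|w\|=1,\ J(t,w)\le0\}.
\]
By \eqref{gap} and strict monotonicity, $t\le T^*_{x_0}<+\infty$ on $K$, so $K$ is
compact. It contains $(t,-x_0/\|x_0\|)$ for small $t>0$. Choose $(T,z)\in K$ with
$T$ maximal; then $0<T\le T^*_{x_0}$. For $t>T$ we have $J(t,\cdot)>0$ on the unit
sphere of $V$. By continuity and positive homogeneity, $J(T,\cdot)\ge0$ on $V$.
Therefore
\begin{equation}\label{min}
J(T,z)=0=\min_{w\in V}J(T,w).
\end{equation}

\noindent\emph{Step 2. The control $u_{T,z}$ is optimal.} Let $w\in V$. The
difference quotients of $\eta\mapsto\|\varphi_z+\eta\varphi_w\|$ are bounded by
$\|\varphi_w\|$, and $\varphi_z$ has finitely many zeros in $[0,T]$. So we may
differentiate under the integral at $\eta=0$, and \eqref{min} gives
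\[
0=\frac{d}{d\eta}\Big|_{\eta=0}J(T,z+\eta w)
=\Big\langle x_0+\int_0^Te^{-sA}Bu_{T,z}(s)\,ds,\ w\Big\rangle .
\]
The vector paired with $w$ lies in $V$, so it is zero. This is \eqref{steer} for
$\tau=T$ and $u=u_{T,z}$. Hence $T=T^*_{x_0}$, and $u_{T,z}$ is optimal.

\vskip 3pt
\noindent\emph{Step 3. Uniqueness.} If $u$ is optimal, then \eqref{gap} and
\eqref{min} give $\langle u,\varphi_z\rangle=\|\varphi_z\|$ a.e.\ on $(0,T)$. As
$\|u\|\le1$, we get $u=u_{T,z}$ a.e., and then everywhere by left continuity.
\end{proof}

From now on in this section, $T$ and $z$ are those of Proposition \ref{prop}, and
$\varphi_z=P\psi$ as in \eqref{control}.

\begin{proof}[Proof of Theorem \ref{thm-main}]
In \eqref{control} the unit vector $\psi/\|\psi\|$ is continuous. So
$\mathbb{S}_{x_0}$ is the set of points of $(0,T)$ where $P$ changes sign, and at
each of them the two one-sided limits of $u^*_{x_0}$ are opposite. This is $(ii)$.

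For $(i)$, choose a component of $\varphi_z$ that is not identically zero. It has
the form $f(t)=\langle e^{-tA}b,z\rangle$ with $b$ a column of $B$. It vanishes on
$\mathbb{S}_{x_0}$, and by analyticity it is not identically zero on $I$. Let $p$
be the characteristic polynomial of the restriction of $-A$ to the invariant
subspace $\mathcal{V}_A(b)$. Then $\deg p\le\qAB$, and the Cayley--Hamilton
theorem gives
\[
p(D)f(t)=\langle e^{-tA}p(-A)b,z\rangle=0 .
\]
Each root $\lambda$ of $p$ lies in $-\sigma(A)$, so
$|I|\,|\operatorname{Im}\lambda|\le\pi$. By Lemma \ref{lem}, $f$ has at most
$\qAB-1$ zeros in $I$.
\end{proof}

\begin{remark}
Formula \eqref{gap} also holds for measurable $u:\R^+\to B_1(0)$ satisfying
\eqref{steer}. So, under $\Hyp$, admitting such controls changes neither the
optimal time nor, up to a null set, the optimal control. This recovers
\cite[Lemma 5.3]{QWY}.
\end{remark}

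\subsection{Proof of Theorem \ref{thm-dyn}}

Suppose that $u^*_{x_0}$ is constant on an open subinterval of $(0,T)$. On a
smaller interval free of roots of $P$, the analytic function $\psi/\|\psi\|$ is
then constant, so it is constant on $(0,T)$. By \eqref{control}, we have
$(\mathbf{A}_1)$ if $\mathbb{S}_{x_0}=\emptyset$, and $(\mathbf{A}_3)$ otherwise.
If $u^*_{x_0}$ is constant on no open subinterval, we have $(\mathbf{A}_2)$ if
$\mathbb{S}_{x_0}=\emptyset$, and $(\mathbf{A}_4)$ otherwise. The four cases
exclude one another. \qed

\subsection{Proof of Theorem \ref{thm-dir}}

Let $\hat t\in\mathbb{S}_{x_0}$, and let $k$ be its multiplicity as a root of $P$.
Since $P$ changes sign at $\hat t$, $k$ is odd. With
$y\triangleq e^{-\hat tA^\top}z$, we have
\[
\varphi_z(\hat t-s)=\sum_{j\ge0}\frac{s^j}{j!}\,B^\top(A^\top)^jy .
\]
The first nonzero term is that of index $k$. Hence $y\perp\mathcal{R}_{k-1}$, and
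$\lim_{t\to\hat t^-}u^*_{x_0}(t)$ is a positive multiple of $B^\top(A^\top)^ky$.
The Cayley--Hamilton theorem forces $k\le n-1$, so $n\ge2$ and $k=2j-1$ with
$1\le j\le n/2$. Let $y_1$ be the orthogonal projection of $y$ onto
$\mathcal{R}_k$. Since $y-y_1$ is orthogonal to
$\mathcal{R}_k\supset\mathcal{R}_{k-1}$, we have $y_1\in\mathcal{H}_k$ and
$B^\top(A^\top)^ky=B^\top(A^\top)^ky_1$. So the switching direction at $\hat t$ is
a unit vector in $B^\top(A^\top)^k\mathcal{H}_k$. \qed

\section{An example}\label{sec-example}

Let $\tilde{\mathrm{q}}_{A,B}\triangleq\min\{j\ge1:\mathcal{R}_{j-1}=\mathcal{R}_{n-1}\}$
be the controllability index. Note $(\mathbf{c}_4)$ in \cite[Section 1]{QWY} asks
whether Theorem \ref{thm-main}$(i)$ stays true with $\tilde{\mathrm{q}}_{A,B}$ in
place of $\qAB$. We show that this fails for $n=4$ and $m=2$.

Identify $\R^4$ with the real polynomials in $s$ of degree at most $3$, taking
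$1,s,s^2,s^3$ as an orthonormal basis. Let
\[
A\triangleq-\frac{d}{ds},\qquad B\triangleq(b_1,b_2),\qquad
b_1(s)\triangleq(s-1)(s-2),\qquad b_2(s)\triangleq s\,b_1(s).
\]
As $A$ is nilpotent, $\dA=+\infty$. The map $b\mapsto(b(1),b(2))$ annihilates the
independent polynomials $b_1,b_2$, and sends $b_1',b_2'$ to the independent
vectors $(-1,1),(-1,2)$. Hence $\operatorname{rank}(B,AB)=4$ and
$\tilde{\mathrm{q}}_{A,B}=2$.

Let $z$ be the constant polynomial $1$. Since $(e^{-tA}b)(s)=b(s+t)$, we have
\[
\varphi_z(t)=(t-1)(t-2)\,(1,t)^\top .
\]
Put $x_0\triangleq-\int_0^3e^{-tA}Bu_{3,z}(t)\,dt$. Then
$\langle x_0,z\rangle=-\int_0^3\|\varphi_z\|\,dt$, so $x_0\ne0$ and $J(\tau,z)<0$
for $\tau<3$. By \eqref{gap}, the origin cannot be reached before time $3$. By
\eqref{steer}, $u_{3,z}$ reaches it at time $3$. Thus $u_{3,z}$ is the optimal
control, and $\mathbb{S}_{x_0}=\{1,2\}$. For $I=(0,3)$ we obtain
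\[
\sharp[\mathbb{S}_{x_0}\cap I]=2>1=\tilde{\mathrm{q}}_{A,B}-1 .
\]

\end{document}
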